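\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\allowdisplaybreaks

\title{A Line-Crossing Proof of the Kernel CUSUM Bounds for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the false alarm and delay bounds of Chen, Tang, and Gupta for detecting a change between two unknown uniformly ergodic Markov kernels. Both bounds are read off from one elementary line-crossing inequality. The proof doubles the exponent in the false alarm bound and makes the remainder in the delay bound explicit. The delay bound has to be understood conditionally on the reference data: we show that its averaged form is false, and we prove it for exactly those reference records for which it is true. Almost surely, these include all sufficiently long ones.
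\end{abstract}

\section{Introduction}
A change detector watches a data stream and raises an alarm when the law of the stream appears to have switched. It is judged by its mean time between false alarms (MTBFA) and its mean delay (MD). When the laws are unknown, the log-likelihood ratio in the cumulative sum (CUSUM) rule \cite{page} can be replaced by an estimate of the maximum mean discrepancy (MMD) \cite{gretton} between recent data and a reference record. This was done for independent samples in \cite{flynn}, and for uniformly ergodic Markov chains by Chen, Tang, and Gupta \cite{ctg}. Their main result \cite[Theorems 4 and 5]{ctg} states that, for a large threshold $b$,
\begin{align}
\text{MTBFA}&\geq M+\frac{\sqrt2-2}{6}+\frac23\exp\Big[\frac{4\epsilon(b-\alpha)}{\alpha^2}\Big],\label{eq:old1}\\
\text{MD}&\leq\max\Big\{M,\frac{b+\alpha}{D_r(P,Q)-\epsilon}\Big\}(1+o(1)).\label{eq:old2}
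\end{align}
The notation is explained in Section \ref{sec:main}.

The proof in \cite{ctg} follows \cite{xian} and starts from the fixed-time Hoeffding inequality of Glynn and Ormoneit \cite{glynn}. For \eqref{eq:old1}, it takes a union bound over both endpoints of a partial sum, maximizes over the length, and optimizes the truncation of the resulting series. For \eqref{eq:old2}, it quotes a summation of tail probabilities from \cite{xian}. The same scheme is used for mixing processes in \cite{mixing} and for score-based statistics in \cite{score}.

A supermartingale proof of an exponential false alarm bound is given by Zhang, Sun, Herrera, and Zou \cite{zhang}. It concerns a different detector, with disjoint blocks and fresh reference data for each block. It uses a concentration inequality within each block and a decomposition into excursions, and the delay is handled by a separate restart argument.

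Our proof rests on one fact: the partial sums stay \emph{forever} below any line whose slope exceeds their drift, once the line is raised by a random amount with an exponential tail. The tools are classical. The martingale is that of \cite{glynn}, to which we apply Ville's inequality instead of Markov's. Such line-crossing bounds are familiar in queueing and ruin theory \cite{kingman}, also under Markov modulation \cite{ng}, and are surveyed in \cite{howard}. Viewing CUSUM as a family of one-sided tests, one for each starting time, comes from \cite{lorden,lai}.

\textbf{Our Contribution:} We show that this fact replaces the whole analysis behind \eqref{eq:old1} and \eqref{eq:old2}, for the unmodified detector.
\begin{itemize}
\item A \textbf{horizontal line above} the sums gives the false alarm bound. There is no double sum or optimization, and the exponent is twice that of \eqref{eq:old1}.
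\item A \textbf{rising line below} the sums bounds the delay on each sample path, for every change point. There is no tail series, overshoot estimate, or restart.
\item The proof is \textbf{self-contained}. It quotes Hoeffding's lemma for one bounded variable and Ville's inequality, but no concentration theorem for Markov chains and no lemma of \cite{ctg}.
\item The \textbf{reference record} is accounted for. In \cite{ctg} it is held fixed when concentration is applied, but averaged when the drift is computed. We prove \eqref{eq:old1} with the record averaged. For \eqref{eq:old2} this is impossible, and we determine the records for which it holds.
\end{itemize}

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:problem} sets up the model and states the line-crossing lemma. The two bounds appear in Section \ref{sec:main}. Section \ref{sec:record}, which their proofs do not use, examines the role of the reference record. Proofs are collected in the Appendix.

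\section{Preliminaries}
\label{sec:prelim}
Let $k$ be a measurable positive definite kernel with $|k|\leq1$, and let $\mathcal H_k$ be its reproducing kernel Hilbert space (RKHS). A probability measure $F$ has an embedding $\mu_F=\int k(z,\cdot)F(dz)$, which satisfies $\|\mu_F\|\leq1$ and $\langle\mu_F,h\rangle=Fh:=\int h\,dF$ for $h\in\mathcal H_k$. The MMD is
\[
\gamma_k(F,G)=\|\mu_F-\mu_G\|\in[0,2].
\]
The kernel is called characteristic if $\gamma_k(F,G)>0$ whenever $F\neq G$. For a real function $f$, write $\osc f=\sup f-\inf f$.

We use two textbook facts.

\emph{Hoeffding's lemma} \cite{hoeffding}: if $\xi$ has mean zero and lies in an interval of length $\alpha$, then $\E e^{\theta\xi}\leq e^{\theta^2\alpha^2/8}$ for all real $\theta$.

\emph{Ville's inequality} (see \cite{howard}): if $(L_n)$ is a nonnegative supermartingale with $L_0=1$, then $\Pb(\sup_nL_n\geq a)\leq1/a$ for all $a>0$.

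\section{Problem Formulation}
\label{sec:problem}
The observations $(Y_t)$ form a Markov chain on a metric space $\mathbb X$, with an arbitrary initial law. The step from $Y_{t-1}$ to $Y_t$ follows the kernel $P$ for $t\leq\tau$ and the kernel $Q$ for $t>\tau$. Both kernels satisfy the following condition, each with its own constants.

\begin{assumption}[Doeblin's Condition]
\label{asp:doeblin}
For the kernel $K$ there are an integer $l\geq1$, a number $\lambda\in(0,1]$, and a probability measure $\phi$ with $K^l(x,\cdot)\geq\lambda\phi$ for every state $x$. We call $(l,\lambda)$ a Doeblin pair of $K$.
\end{assumption}

Let $\pi_P$ and $\pi_Q$ be the invariant laws. As in \cite{ctg}, the detector holds a reference record $X_0,\dots,X_m$, the beginning of a stationary $P$-chain $X$ that is independent of the observations. For an alarm time $T$, put
\begin{align*}
\text{MTBFA}(T)&=\E_\infty[T],\\
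\text{MD}(T\mid X)&=\E_\tau[T-\tau\mid T>\tau,\,X],
\end{align*}
where the subscript gives the change point.

\subsection{Buffers and Their Partial Sums}
Fix $r\geq1$. The buffer at time $t\geq0$ is $B_t=(Y_{t-r},\dots,Y_t)$, so the clock starts once the buffer is full. While $Y$ follows $P$, the buffers form a Markov chain with invariant law $\Pi_P=\pi_P\otimes P^{\otimes r}$, and likewise for $Q$.

If $P$ has Doeblin pair $(l,\lambda)$, then its buffer chain has Doeblin pair $(l+r,\lambda)$. Indeed, given $B_t$, the law of $Y_{t+l}$ dominates $\lambda\phi$, so the law of $B_{t+l+r}$ dominates $\lambda\,\phi\otimes P^{\otimes r}$. The next lemma therefore applies to buffers.

\begin{lemma}[Line Crossing]
\label{lem:line}
Let $(W_t)_{t\geq0}$ be a Markov chain with Doeblin pair $(l,\lambda)$, invariant law $\pi$, and any initial law. Let $f$ be measurable with $\osc f\leq2$. For $\alpha\geq2l/\lambda$ and a slope $v>\pi f$, the intercept
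\[
U=\sup_{n\geq0}\Big\{\sum_{t=1}^nf(W_t)-nv\Big\}
\]
satisfies
\[
\Pb(U\geq\alpha+x)\leq\exp\Big[-\frac{8(v-\pi f)x}{\alpha^2}\Big],\qquad x\geq0.
\]
In particular, $\E(U-\alpha)^+\leq\alpha^2/(8(v-\pi f))$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:line}.
\end{proof}

\subsection{MMD Estimation from Dependent Pairs}
The detector compares the pairs $\tilde Y_i=(Y_{i-1},Y_i)$ with the pairs $\tilde X_i=(X_{i-1},X_i)$, so $k$ is a kernel on $\mathbb X\times\mathbb X$. Let $\mu_P$ and $\mu_Q$ be the embeddings of $F_P=\pi_P\otimes P$ and $F_Q=\pi_Q\otimes Q$. Set $h_i=k(\tilde X_i,\cdot)-\mu_P$ and $\rho_t=|\E\langle h_1,h_{1+t}\rangle|$, and fix a finite $\Sigma\geq\sum_{t\geq1}\rho_t$.\footnote{The series converges. For each $z$, the function $z'\mapsto\langle k(z,\cdot)-\mu_P,k(z',\cdot)-\mu_P\rangle$ has $F_P$-mean zero and oscillation at most $4$, so $\rho_t$ decays geometrically by \eqref{eq:contract}, applied to the chain of pairs.} Since $\rho_0\leq1$, the Cauchy--Schwarz inequality gives, as in \cite[Lemma 7.1]{cherief},
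\begin{equation}
\label{eq:an}
\E\Big\|\frac1n\sum_{i=1}^nh_i\Big\|\leq\frac1n\Big(\sum_{i,j=1}^n\rho_{|i-j|}\Big)^{1/2}\leq a_n,
\end{equation}
where $a_n=\sqrt{(1+2\Sigma)/n}$.

\section{Main Results}
\label{sec:main}
We first recall the detector of \cite{ctg}. Define the empirical embeddings
\[
\hat\mu(B_t)=\frac1r\sum_{i=t-r+1}^tk(\tilde Y_i,\cdot),\qquad
\hat\mu_X=\frac1m\sum_{i=1}^mk(\tilde X_i,\cdot).
\]
Given an offset $c$ and a margin $\epsilon>0$, the increments and their sums are
\[
s(B)=\|\hat\mu(B)-\hat\mu_X\|-c-\epsilon,\qquad S_{j:n}=\sum_{t=j}^ns(B_t).
\]
For a threshold $b\geq0$ and $M\in\mathbb N$, the alarm time is
\[
T=T(b,M)=\inf\Big\{n>M:\max_{1\leq j\leq n-M}S_{j:n}\geq b\Big\}.
\]

In \cite{ctg}, the offset is $a_m+a_r$, with the constant $\Sigma$ of the respective chain in each term.\footnote{The definition of the statistic there prints $1+\Sigma$, but refers to Lemma 3 of that paper. That lemma and the proof of Theorem 5 there have $1+2\Sigma$, which we follow.} We need only the lower bounds on $c$ stated in the theorems, and this choice meets them. As in \cite{ctg}, let
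\[
D_r(P,Q)=\gamma_k(F_P,F_Q)-2c.
\]
For a characteristic kernel and $F_P\neq F_Q$, this choice of offset makes $D_r(P,Q)$ positive once $m$ and $r$ are large.

When the record is fixed, $s$ is a deterministic function with $\osc s\leq2$. Its drifts
\[
\bar s_P=\Pi_Ps,\qquad\bar s_Q=\Pi_Qs
\]
depend on the record. Let $\alpha_P=2\tilde l/\tilde\lambda$, where $(\tilde l,\tilde\lambda)$ is any Doeblin pair of the $P$-buffer chain, and define $\alpha_Q$ in the same way. The explicit values of $\alpha$ used in the proofs of \cite{ctg} are admissible below.

\begin{theorem}[MTBFA Lower Bound]
\label{thm:fa}
Suppose that $Q=P$ satisfies Assumption \ref{asp:doeblin}. Let $c\geq a_m+a_r$, $\epsilon>0$, and $\alpha\geq\alpha_P$. Then, for $b\geq\alpha$,
\begin{equation}
\label{eq:fa}
\mathrm{MTBFA}(T)\geq M+\frac12\exp\Big[\frac{8\epsilon(b-\alpha)}{\alpha^2}\Big],
\end{equation}
and \eqref{eq:old1} holds for every $b\geq0$. Both bounds also hold conditionally on any record with $\bar s_P\leq-\epsilon$.
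\end{theorem}
\begin{proof}
See Appendix \ref{app:fa}.
\end{proof}

\begin{theorem}[MD Upper Bound]
\label{thm:md}
Suppose that $P$ and $Q$ satisfy Assumption \ref{asp:doeblin}. Let $c\geq r^{-1/2}$, $\alpha\geq\alpha_Q$, and $d:=D_r(P,Q)-\epsilon>0$. Put $n_0=\max\{M,(b+\alpha)/d\}$.
\begin{enumerate}
\item[(i)] For every record with $\bar s_Q\geq d$,
\[
\mathrm{MD}(T\mid X)\leq n_0+\Big(1+\frac{\alpha^2}{2d^2}\Big)\sqrt{n_0}+1.
\]
Thus \eqref{eq:old2} holds as $b\to\infty$, uniformly in $M$, in $\tau$, and over these records.
\item[(ii)] Almost surely, every sufficiently long record has $\bar s_Q\geq d$. More precisely, this holds for all $m\geq m_0(X)$, where
\[
\Pb(m_0>m)\leq\exp\Big[1-\frac{2m}{r\beta^2}\Big]
\]
and $\beta=2(l+1)/\lambda$ for a Doeblin pair $(l,\lambda)$ of $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:md}.
\end{proof}

The condition $\bar s_Q\geq d$ is the drift inequality on which the proof in \cite{ctg} relies. Part (ii) derives it from the standing assumption there that the record is sufficiently long. An almost sure drift estimate of this type was obtained in \cite[Lemma 1]{mixing} from a law of the iterated logarithm in Hilbert space. Here it is one more application of Lemma \ref{lem:line}.

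\section{The Role of the Reference Record}
\label{sec:record}
In this section, we check that nothing true in \eqref{eq:old2} is lost by the formulation of Theorem \ref{thm:md}. First, the delay cannot be averaged over all records.

\begin{example}[Infinite averaged delay]
Let $\mathbb X=\{0,1\}$ and $k(z,z')=\mathbf 1\{z=z'\}$, which is characteristic. Let $P(x,\cdot)$ be uniform and $Q(x,\cdot)=\delta_0$. Both kernels have Doeblin pair $(1,1)$, and $\gamma_k(F_P,F_Q)=\sqrt3/2$. Hence, with the offset of \cite{ctg}, $d>0$ for large $m,r$ and small $\epsilon$.

With probability $2^{-m-1}$ the record consists of zeros. Then $s(B_t)=-c-\epsilon<0$ for all $t>\tau+r$. Since always $s\leq2$, no alarm ever occurs if $b>2(\tau+r)$. Therefore $\E_\tau[T-\tau\mid T>\tau]=\infty$ for all such $b$.
\end{example}

Second, the condition on the record is necessary.

\begin{proposition}
\label{prop:nec}
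In the setting of Theorem \ref{thm:md}, fix $M$, $\tau$, and a record with $\bar s_Q<d$. Then $\liminf_{b\to\infty}\mathrm{MD}(T\mid X)/b>1/d$, so \eqref{eq:old2} fails for this record.
\end{proposition}
\begin{proof}
See Appendix \ref{app:nec}.
\end{proof}

\section{Conclusion}
We derived both guarantees for the kernel CUSUM detector of \cite{ctg} by comparing its partial sums with straight lines. The MMD enters only through the bound $\osc s\leq2$ and the two drifts. After rescaling, the same argument therefore covers any bounded function of the buffer whose drift is negative before the change and positive after it, such as the truncated scores of \cite{score}.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:line}}
\label{app:line}
Subtracting $\pi f$ from $f$ and from $v$, we may assume $\pi f=0<v$. Let $K$ be the transition kernel. Applying $K$ does not increase the oscillation of a function. Applying $K^l$ multiplies it by at most $1-\lambda$, because each $K^l(x,\cdot)-\lambda\phi$ is a nonnegative measure of mass $1-\lambda$. As $\pi K^jf=0$, we get
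\begin{equation}
\label{eq:contract}
\sup|K^jf|\leq\osc K^jf\leq(1-\lambda)^{\lfloor j/l\rfloor}\osc f.
\end{equation}
So $g=\sum_{j\geq0}K^jf$ converges uniformly, $f=g-Kg$, and $\osc g\leq2l/\lambda\leq\alpha$. With $\xi_t=g(W_t)-Kg(W_{t-1})$,
\begin{align}
\sum_{t=1}^nf(W_t)&=\sum_{t=1}^n\xi_t+Kg(W_0)-Kg(W_n)\nonumber\\
&\leq\sum_{t=1}^n\xi_t+\alpha.\label{eq:telescope}
\end{align}
Given $W_0,\dots,W_{t-1}$, the variable $\xi_t$ has mean zero and lies in an interval of length $\alpha$. Take $\theta=8v/\alpha^2$, so that $\theta^2\alpha^2/8=\theta v$. By Hoeffding's lemma,
\[
L_n=\exp\Big[\theta\sum_{t=1}^n(\xi_t-v)\Big]
\]
is a supermartingale with $L_0=1$. By \eqref{eq:telescope}, $U\geq\alpha+x$ forces $\sup_nL_n\geq e^{\theta x}$, which has probability at most $e^{-\theta x}$ by Ville's inequality. Integrating over $x\geq0$ gives $\E(U-\alpha)^+\leq1/\theta$. \qed

\subsection{Proof of Theorem \ref{thm:fa}}
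\label{app:fa}
Fix the record, let $b\geq\alpha$, and put $p=\exp[8\bar s_P(b-\alpha)/\alpha^2]$. For each starting time $j\geq1$,
\[
\Pb_\infty(S_{j:n}\geq b\text{ for some }n\geq j\mid X)\leq p.
\]
If $\bar s_P<0$, this is Lemma \ref{lem:line} for $W_t=B_{j-1+t}$, $f=s$, and slope $0$. Otherwise it is trivial, since $p\geq1$. An alarm by time $M+x$ needs a starting time $j\leq x$, so it has probability at most $xp$. Hence
\begin{align}
\E_\infty[T-M\mid X]&\geq\int_0^{1/p}(1-xp)\,dx\nonumber\\
&=\frac12\exp\Big[-\frac{8\bar s_P(b-\alpha)}{\alpha^2}\Big].\label{eq:cond}
\end{align}
This proves the conditional form of \eqref{eq:fa}. For $B\sim\Pi_P$, the triangle inequality and \eqref{eq:an} give
\begin{align*}
\E\bar s_P&\leq\E\|\hat\mu(B)-\mu_P\|+\E\|\hat\mu_X-\mu_P\|-c-\epsilon\\
&\leq a_r+a_m-c-\epsilon\leq-\epsilon.
\end{align*}
Averaging \eqref{eq:cond} over the record with Jensen's inequality proves \eqref{eq:fa}.

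To obtain \eqref{eq:old1} for any $b\geq0$, put $y=\exp[4\epsilon(b-\alpha)/\alpha^2]$. If $y\leq3/2$, then $T-M\geq1\geq2y/3$. Otherwise $b>\alpha$, and \eqref{eq:fa} bounds the mean of $T-M$ below by $y^2/2\geq2y/3$. The remaining term $(\sqrt2-2)/6$ in \eqref{eq:old1} is negative. \qed

\subsection{Proof of Theorem \ref{thm:md}}
\label{app:md}
(i) Condition on the record and on all observations up to time $\tau$. These determine whether $T>\tau$. For $0<v<d$, apply Lemma \ref{lem:line} to $W_t=B_{\tau+t}$, $f=-s$, and slope $-v$. Its intercept satisfies
\[
S_{\tau+1:\tau+n}\geq nv-U\quad\text{for all }n\geq1,
\]
and $\E(U-\alpha)^+\leq\alpha^2/(8(d-v))$. The alarm has thus sounded by time $\tau+n$ as soon as $n>\max\{M,(b+U)/v\}$. Consequently,
\[
T-\tau\leq1+\max\Big\{M,\frac{b+\alpha}{v}\Big\}+\frac{(U-\alpha)^+}{v}.
\]
Take expectations, with $v=d/(1+\eta)$ and $\eta>0$:
\[
\text{MD}(T\mid X)\leq1+(1+\eta)n_0+\frac{\alpha^2(1+\eta)^2}{8d^2\eta}.
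\]
The claim follows with $\eta=n_0^{-1/2}$, which is at most $1$ because $\alpha\geq2\geq d$.

(ii) Write $\gamma=\gamma_k(F_P,F_Q)>0$, and let $w=(\mu_Q-\mu_P)/\gamma$ be the witness function of \cite{gretton}. It has norm $1$, so $|w|\leq1$ pointwise. Put $f=w-F_Pw$. Since $\|h\|\geq\langle h,w\rangle$ for $h\in\mathcal H_k$, and $\hat\mu(B)$ has mean $\mu_Q$ under $\Pi_Q$,
\[
\bar s_Q+c+\epsilon\geq\langle\mu_Q-\hat\mu_X,w\rangle=\gamma-\frac1m\sum_{i=1}^mf(\tilde X_i).
\]
The pairs $\tilde X_i$, started from $\tilde X_0=(X_0,X_0)$, form the buffer chain of two consecutive states, with Doeblin pair $(l+1,\lambda)$. Apply Lemma \ref{lem:line} to this chain and $f$, with $\beta$ in place of $\alpha$ and slope $v=1/(2\sqrt r)$. For $m\geq m_0:=U/v$, the average in the last display is at most $v+U/m\leq2v\leq c$. Hence $\bar s_Q\geq\gamma-2c-\epsilon=d$. Finally,
\[
\Pb(m_0>m)\leq e^{-8v(mv-\beta)/\beta^2}\leq e^{1-2m/(r\beta^2)}.
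\]
The first inequality is Lemma \ref{lem:line}, or is trivial if $mv<\beta$. The second uses $8v\leq4\leq\beta$. \qed

\subsection{Proof of Proposition \ref{prop:nec}}
\label{app:nec}
Choose $\max\{\bar s_Q,0\}<v<u<d$. Let $b>2\tau$ and $N=\lfloor b/u\rfloor$. Since $s\leq2$, we have $T>\tau$.

Suppose $T\leq\tau+N$. Remove the terms with $t\leq\tau$ from a sum that triggers the alarm. This leaves $S_{j:T}\geq b-2\tau$ for some $\tau<j\leq T$, a sum of at most $N$ terms. The intercept of the sums starting at $j$, for slope $v$, is then at least
\[
b-2\tau-Nv\geq b(1-v/u)-2\tau.
\]
By Lemma \ref{lem:line}, this event has probability exponentially small in $b$, uniformly over the $N$ choices of $j$. Thus $\Pb_\tau(T-\tau>N\mid X)\to1$, and $\liminf_{b\to\infty}\text{MD}(T\mid X)/b\geq1/u>1/d$. \qed

\end{document}
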